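# ON THE CONSERVATISM OF LMI BOUNDS FOR MINIMUM DISTANCE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords**: Minimum distance, Linear Matrix Inequalities (LMIs), Sums of squares, Conservatism, Stability margin.

## Abstract

Chesi, Tesi, Vicino and Genesio bound from below the squared distance from the origin to a surface $p(x)=0$ in $R^n$ by testing, with LMIs, the sign of $w(x)=p(x)p(-x)$ on concentric spheres. We study the worst-case ratio of the true value to the bound, over the surfaces for which $w$ changes sign at a nearest point. For cubic surfaces the ratio is at most $64n$, whatever the coefficients. When the order of the LMIs is raised to $m$, with $n\ge4$ fixed, it lies between $1+\Omega(m^{-2})$ and $1+O(m^{-2}\log^2m)$. For quartic surfaces in three or more variables the ratio is infinite. It remains infinite if each sphere is tested by any other LMI in the coefficients of $w$, of any size and with any number of auxiliary variables. Consequences for stability margins and domains of attraction are given.

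## 1 Introduction

Parametric stability margins and ellipsoidal estimates of domains of attraction are distances from a point to a polynomial surface. In [1], such a distance is bounded from below by a one-parameter family of LMIs, and tightness is checked a posteriori. Tightness is known a priori when the forms involved fall in Hilbert's cases, where nonnegative forms are sums of squares [2]. This leaves open how much the bound can lose in the other cases, and whether a better LMI would lose less.

The convergence theory developed since then does not settle these questions. Its estimates [3], [4], including the optimal rates announced in [5], bound the constant that must be added to a polynomial to obtain a certificate. A polynomial can be tiny compared with its coefficients at points far from its zero set, so such estimates do not control the distance uniformly. Approximation ratios for maximizing a cubic form $f$ on a sphere [6] concern the special surfaces $\|x\|^2+f(x)=0$. The impossibility theorems of [7], [8] concern exact semidefinite representations.

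We show that the dividing line lies between degrees three and four. We assume that $w(x)=p(x)p(-x)$ changes sign at a nearest point, and consider tests that are LMIs in the coefficients of $w$. For cubics, the bound of [1] loses a factor of at most $64n$. Raising its order makes it converge uniformly over all cubics, at a rate that we determine up to a logarithmic factor for each fixed $n\geq4$. For quartics with $n\ge3$, no such test has a finite worst-case loss. Hence, whenever some test in this class has a finite worst-case loss, so does the test of [1].

Section 2 defines conservatism and records the exact cases that follow from known theorems. Section 3 proves the upper bounds for cubics, and Section 4 constructs the bad surfaces. Section 5 treats two control problems, and Section 6 concludes.

### Notation.

$\|\cdot\|$: euclidean norm, or spectral norm of a matrix;

$A'$, $I$, $\otimes$: transpose, identity matrix, Kronecker product;

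$A\ge0$: positive semidefinite matrix;

$e_1,\dots,e_n$: coordinate vectors;

$B_R$, $S$: closed ball of radius $R$ and unit sphere, centered at the origin;

$\Sigma_m$: polynomials that agree on $S$ with a sum of squares of polynomials of degree at most $m$;

$C$: a positive constant, possibly different at each occurrence, which in Section 3 depends only on $n$.

## 2 Problem formulation and preliminaries

Let $n\ge2$. As in [1], the polynomial $p$ is locally positive definite, meaning that its form of lowest degree is positive definite. After a linear change of variables, the quantity to be computed is

$$c^*=\min\{\|x\|^2:\ x\ne0,\ p(x)=0\}.$$

It is unchanged if $p$ is replaced by the even polynomial $w(x)=p(x)p(-x)$, as is done in Example 1 of [1].

**Definition 1.** The polynomial $p$ is *regular* if $c^*<\infty$ and $w$ takes negative values arbitrarily close to some nearest point.

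This holds, for instance, when the nearest point is unique and nonsingular. A condition of this kind is needed because a nonnegativity test cannot detect a zero without a sign change.

**Definition 2.** An *LMI test* for $(n,d)$ assigns to each $c>0$ a symmetric matrix $F_c(w,\alpha)$ that is jointly affine in a vector $\alpha$ and in an even polynomial $w$ of degree at most $2d$. The test *accepts* $w$ at $c$ if $F_c(w,\alpha)\ge0$ for some $\alpha$. Every accepted $w$ is required to be nonnegative on the sphere $\|x\|^2=c$.

The size of $F_c$, the length of $\alpha$ and the dependence on $c$ are arbitrary.

**Definition 3.** The bound given by a test is

$$\hat c=\sup\{c\ge0:\ w\text{ is accepted at every }\tilde c\in(0,c]\}.$$

The *conservatism* of the test is the supremum of $c^*/\hat c$ over all regular $p$ of degree at most $d$.

Regularity gives $\hat c\le c^*$. Let $w^{(2k)}$ be the form of degree $2k$ in $w$. For $m\ge d$, the *test of order $m$* accepts $w$ at $c$ when

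$$\hat w(x;c)=\sum_{k=0}^d w^{(2k)}(x)\left(\|x\|^2/c\right)^{m-k}$$

has a positive semidefinite Gram matrix, that is, when it is a sum of squares. Its conservatism is denoted by $\gamma_m(n,d)$. The test of [1] is the case $m=d$.

**Lemma 1.** The test of order $m$ accepts $w$ at $c$ if and only if $w(\sqrt c\,x)\in\Sigma_m$. Consequently, if $w\in\Sigma_m$ for every $p$ of degree at most $d$ that is nonnegative on $B_R$, then $\gamma_m(n,d)\le R^2$.

Proof. By scaling, take $c=1$. Necessity holds because $\hat w=w$ on $S$. Conversely, let $w=\sum g_i^2$ on $S$. Averaging over $\pm x$ replaces each $g_i^2$ by the squares of the even and odd parts of $g_i$. Powers of $\|x\|^2$ homogenize each part to degree $m$ or $m-1$. Multiplying the squares of the latter by $\|x\|^2$ gives a representation of $\hat w$.

For the last claim, note that $p(\sqrt c\,x)\ge0$ on $B_R$ whenever $c\le c^*/R^2$. ■

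In particular, $\gamma_m$ is nonincreasing in $m$.

**Proposition 1.** $\gamma_d(n,d)=1$ if $n=2$, if $d\le2$, or if $(n,d)=(3,3)$.

Proof. Let $p\ge0$ on $S$. For $n=2$ or $d=1$, the form $\hat w$ is binary or quadratic, hence a sum of squares. For $d=2$, the S-lemma gives $p\in\Sigma_1$, so $w\in\Sigma_2$.

For $(3,3)$, let $z$ be a complex stereographic coordinate on $S$. Hildebrand [9, Corollary 3.4] shows that $(1+|z|^2)^3p=\sum|g_i|^2$, where each $g_i$ has bidegree at most $(3,0)$ or $(2,1)$ in $(z,\bar z)$. Conjugating one linear factor turns the first type into the second. Represent $p(-x)$ in the same way by polynomials $h_j$. Then

$$w=\sum_{i,j}\left|g_i\bar h_j/(1+|z|^2)^3\right|^2.$$

Each numerator has bidegree at most $(3,3)$, so each quotient is a complex polynomial of degree at most three in $x$ [9, Lemma 2.2]. ■

## 3 Guaranteed accuracy for cubic surfaces

Both results of this section rest on the following normal form.

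**Lemma 2.** Let $R>1$ and $\beta=3\sqrt n/(R-1)$. Every $p$ of degree at most three that is nonnegative on $B_R$ can be written as

$$p(x)=\mu(1-\|x\|^2)+v(x)'[I+L(x-a)]v(x),\qquad v(x)=D(x-a).\tag{1}$$

Here $\mu\ge0$, $a\in B_1$, $D$ is a matrix, and $L(h)=\sum h_kM_k$ with symmetric $M_k$ satisfying $\|[M_1\cdots M_n]\|\le\beta$. The second summand in (1) is nonnegative on $B_R$.

Proof. If $p$ has a zero $a\in B_1$, take $\mu=0$. Otherwise let $\mu$ be the minimum of $p/(1-\|x\|^2)$ on the open unit ball, attained at $a$. In both cases $p-\mu(1-\|x\|^2)$ is nonnegative on all of $B_R$ and vanishes at the interior point $a$.

It therefore equals $Q(h)+f(h)$, where $h=x-a$, $Q$ is a positive semidefinite quadratic form and $f$ is a cubic form. Evaluating at $\pm h$ with $\|h\|=R-1$ and using homogeneity gives

$$|f(h)|\le Q(h)\|h\|/(R-1)\qquad\forall h.$$

We may assume that $Q$ is definite. Indeed, we can treat $Q+\eta\|h\|^2$ and let $\eta\to0$, since the $M_k$ stay bounded. The statement is invariant under rotations, so take $Q=\|Dh\|^2$ with $D=\mathrm{diag}(d_k)$ and $0<d_1\le\dots\le d_n$.

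Let $\pi_k$ set the first $k-1$ coordinates to zero, and put $f_k(v)=d_kf(D^{-1}\pi_kv)$. The ordering of the $d_k$ gives $|f_k(v)|\le\|v\|^3/(R-1)$. By Kellogg's inequality for forms [10], $\|\nabla f_k(v)\|\le3\|v\|^2/(R-1)$. With $v=Dh$,

$$f(h)=\sum_{k=1}^n[f(\pi_kh)-f(\pi_{k+1}h)]=\sum_{k=1}^nh_k\int_0^1\partial_kf_k(v-sv_ke_k)\,ds.$$

The $k$-th integral is a quadratic form $v'M_kv$ with $\|M_k\|\le3/(R-1)$. ■

**Theorem 1.** $\gamma_3(n,3)\le64n$.

Proof. By Proposition 1 we may take $n\ge4$. Let $p\ge0$ on $B_R$ with $R=8\sqrt n$, so that $\beta\le2/5$ in Lemma 2. Then $A=I-L(a)\ge\frac35I$. Put $\tilde v=A^{1/2}v$ and $\tilde L=A^{-1/2}LA^{-1/2}$. On $S$ we have $p=\tilde v'[I+\tilde L(x)]\tilde v$, where $\tilde L(x)=M(x\otimes I)$ and $\|M\|\le2/3$.

Set $\zeta=\tilde v(x)\otimes\tilde v(-x)$, $L_1=\tilde L(x)\otimes I$ and $L_2=I\otimes\tilde L(x)$. The last two matrices commute, so on $S$

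$$2w=2\zeta'(I+L_1)(I-L_2)\zeta=\|(I+L_1-L_2)\zeta\|^2+\sum_{i=1}^2\zeta'\left(\tfrac12\|x\|^2I-L_i^2\right)\zeta.$$

Now $\frac12\|x\|^2I-\tilde L(x)^2=(x\otimes I)'(\frac12I-M'M)(x\otimes I)$, and $\frac12I-M'M\ge0$. Thus $w\in\Sigma_3$, and Lemma 1 applies. ■

For higher orders we use Lemma 2 twice, once on the whole ball and once near each point of $S$. The next lemma expresses the local error in terms of any given vector $v$, which will be the global one.

**Lemma 3.** Let $R_0=1+6\sqrt n$. Let $v(z)$ be an affine vector and $M(z)$ an affine symmetric matrix with $\|M(z)\|\le1+\|z\|$. Suppose that $q=v'Mv\ge0$ on $B_{R_0}$. Then for every $k\ge2$ there are a polynomial vector $u$ of degree at most $3k$ and a symmetric polynomial matrix $H$ of degree at most $6k$ such that

$$q=\|u\|^2+v'Hv,\qquad\|H(z)\|\le C^k\|z\|^k(1+\|z\|)^{5k}\quad\forall z.$$

Proof. Apply Lemma 2 to $q$, with $\beta=1/2$, and normalize as in Theorem 1. This gives

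$$q=g'(I-N)g,\qquad g=(\sqrt\mu,\tilde v),\qquad N=\mathrm{diag}(\|z\|^2,-\tilde L(z)),$$

where $g$ is affine and $\|N\|\le\max(\|z\|,\|z\|^2)$. On $B_{1/2}$ we have $\|g\|^2\le2q$, and so $\|g\|\le2\|v\|$.

We first find an affine scalar $\ell$ and an affine matrix $\Gamma$ with

$$\ell g=\Gamma v,\qquad|1-\ell|\le4\|z\|,\qquad\|\Gamma\|\le C(1+\|z\|).\tag{2}$$

Let $b$ minimize $\|v\|$ on $B_{1/4}$, let $\rho=\|v(b)\|$, and let $G,V$ be the linear parts of $g,v$. Evaluating at $b$ and $b+h$ with $\|h\|=1/4$, and using homogeneity, gives

$$\|Gh\|\le2\|Vh\|+16\rho\|h\|\le17\|(Vh,\rho h)\|\qquad\forall h.$$

Hence $G=A_1V+\rho A_2$ with $\|A_i\|\le17$. It follows that $g=A_1v+\rho r$, where $r$ is affine and $\|r\|\le C(1+\|z\|)$.

If $\rho=0$, take $\ell=1$ and $\Gamma=A_1$. Otherwise put $\xi=v(b)/\rho$. Optimality of $b$ gives $\xi'v\ge\rho$ on $B_{1/4}$. Take

$$\ell=\frac{\xi'v}{\xi'v(0)},\qquad\Gamma=\ell A_1+\frac{\rho}{\xi'v(0)}\,r\xi'.$$

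Since $\ell(0)=1$ and $\ell>0$ on $B_{1/4}$, (2) holds.

Next let $\lambda=\sum_{i=0}^{k-1}(1-\ell)^i$, so that $\ell\lambda=1-(1-\ell)^k$. Let $J$ be the Taylor polynomial of degree $k-1$ of $\sqrt{1-t}$, evaluated at $t=N$. Define

$$u=\lambda J\Gamma v,\qquad H=(1-\ell^2\lambda^2)M+\lambda^2\Gamma'(I-N-J^2)\Gamma.$$

The required identity follows from (2), and the degrees are as stated.

The Taylor coefficients of $\sqrt{1-t}$ have absolute sum 2. Thus $I-N-J^2$ is a combination of $N^k,\dots,N^{2k-2}$ whose coefficients have absolute sum at most 4. Also $|\lambda|\le(1+4\|z\|)^{k-1}$ and $|1-\ell^2\lambda^2|\le2(4\|z\|)^k+(4\|z\|)^{2k}$. These estimates give the bound on $H$. ■

We now average the local representations. Averaging against squared kernels is the method of [3], [4]. Here the error is measured against $\|v\|^2$ rather than against a constant.

**Theorem 2.** For all $m\ge3$, with $C$ depending only on $n$,

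$$\gamma_m(n,3)\le1+C\,\frac{\log^2m}{m^2}.$$

Proof. Let $0<\delta\le1/2$ and $p\ge0$ on $B_{1+\delta}$. Apply Lemma 2 and discard the first summand of (1), which vanishes on $S$. Then $p=\|v\|^2+f(h)$ with $h=x-a$.

*A margin.* If $x\in B_{1+\delta/2}$, then $a+(1+\delta/5)h\in B_{1+\delta}$, so $\|v\|^2+(1+\delta/5)f(h)\ge0$. Therefore

$$\bar p:=p-\tfrac\delta6\|v\|^2\ge0\quad\text{on }B_{1+\delta/2}.$$

By (1), $\bar p=v'\bar Mv$ with $\bar M$ affine and $\|\bar M(x)\|\le C(1+\|x\|)/\delta$.

*Localization.* For $y\in S$, let $T_y$ multiply $y$ by $\delta/(4R_0)$ and the vectors orthogonal to $y$ by $\sqrt\delta/(4R_0)$. The map $x=y+T_yz$ sends $B_{R_0}$ into $B_{1+\delta/2}$, because $(1+\delta/4)^2+\delta/16\le(1+\delta/2)^2$.

For $x\in S$ we have $|y'(x-y)|=\|x-y\|^2/2$. Hence $\|z\|\le4R_0(\theta+\theta^2)$, where $\theta=\|x-y\|/\sqrt\delta$. Lemma 3, applied to $\delta\bar p/C$ with $k$ even, yields

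$$\bar p=\|u_y\|^2+v'H_yv,\qquad\|H_y(x)\|\le\delta^{-1}C^k(\theta^k+\theta^{12k})\quad\forall x\in S.\tag{3}$$

*Averaging.* The Fejér polynomial

$$\Phi(\cos\vartheta)=\left(\frac{\sin(\nu\vartheta/2)}{\nu\sin(\vartheta/2)}\right)^2$$

has degree $\nu-1$ and is at least $1/4$ for $|\vartheta|\le\pi/\nu$. For $x,y\in S$ it satisfies $\Phi(x'y)\le\min\{1,4/(\nu\|x-y\|)^2\}$. Let $j=3k+n$, and let $dy$ be the uniform probability measure on $S$. For $x\in S$ and $0\le i\le12k$, these bounds give

$$\int\Phi(x'y)^{2j}dy\ge\frac{16^{-j}\nu^{1-n}}{C},\qquad\int\Phi(x'y)^{2j}\|x-y\|^i\,dy\le C\left(\frac2\nu\right)^i\nu^{1-n}.$$

Let $K$ be $\Phi^{2j}$ normalized to have integral one. Then $\int K\theta^i\,dy\le C^k(2/(\nu\sqrt\delta))^i$.

For $i=0,k,12k$ the integrands are polynomials in $y$. We may therefore replace $dy$ by a finite cubature rule with positive weights that is exact for them. Take $\nu=\lceil C_1/\sqrt\delta\rceil$, with $C_1$ large in terms of $n$ alone. Averaging (3) gives, on $S$,

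$$p=\int K(x'y)\|u_y(x)\|^2dy+v'\left(\tfrac\delta6I+H\right)v,\qquad\|H(x)\|\le\varepsilon:=2^{-k}/\delta.\tag{4}$$

Here $H=\int KH_y\,dy$ has degree at most $m_1=2j\nu+6k\le Ck/\sqrt\delta$. The integral in (4) belongs to $\Sigma_{m_1}$.

*Absorbing the error.* Let $\phi_1,\dots,\phi_\Delta$ be an orthonormal basis, for the uniform probability measure, of the polynomials of degree at most $m_1$ on $S$. Then $\Delta\le(m_1+1)^n$, and $\sum\phi_i^2=\Delta$ on $S$ by rotation invariance. Write $H=\sum\phi_iH_i$, where $\|H_i\|\le\varepsilon$. On $S$,

$$\varepsilon\Delta I+H=\tfrac14\sum_i\left[(1+\phi_i)^2(\varepsilon I+H_i)+(1-\phi_i)^2(\varepsilon I-H_i)\right].$$

Choose $k=2\lceil C_2\log(1/\delta)\rceil$, with $C_2$ large enough in terms of $n$ that $\varepsilon\Delta\le\delta/6$. Then (4) gives $p\in\Sigma_{m_1+1}$, and so $w\in\Sigma_{2m_1+2}$.

By Lemma 1, $\gamma_m(n,3)\le(1+\delta)^2$ whenever $m\ge C_3\delta^{-1/2}\log(1/\delta)$, where $C_3$ depends only on $n$. For large $m$, take $\delta=(2C_3\log m/m)^2$. Theorem 1 covers the remaining values of $m$. ■

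## 4 Limits of LMI-based lower bounds

The bad surfaces are obtained by compressing a polynomial that is not a sum of squares into a small cap of $S$. On this cap the factor $p(-x)$ is nearly constant, so it cannot help the test.

Lemma 4 is a version of the known factorization of semidefinite lifts [11], [7], [8]. The rescaling in Lemma 5(i) follows the method of Scheiderer [7] and Fawzi [8].

**Lemma 4.** For every LMI test there are a nonempty open set $O\subset S$ and a finite-dimensional space $U$ of analytic functions on $O$ with the following property. Every $w$ accepted at $c=1$ is, on $O$, a sum of squares of elements of $U$.

Proof. We may assume that $Z=\{(w,\alpha):F_1(w,\alpha)\ge0\}$ is nonempty. Append a diagonal entry 1 to $F_1$, restrict to the affine hull of $Z$, and remove the common kernel of the resulting matrices. This gives a strictly feasible LMI $F\ge0$ describing $Z$.

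For each $x\in S$, the functional $w(x)$ is nonnegative on $Z$. By semidefinite duality there is $Y(x)\ge0$ such that

$$w(x)=\mathrm{tr}[Y(x)F(w,\alpha)]\qquad\forall(w,\alpha)\in Z.$$

By semialgebraic choice, $Y^{1/2}$ can be taken semialgebraic, and hence analytic on some open set $O$ [12]. Let $U$ be the span of its entries. The trace is the sum of the squared entries of $F^{1/2}Y^{1/2}$. ■

**Lemma 5.** Let $P(s,y,t)$, $y\in R^{n-1}$, be a form of degree $e\le d$. Suppose that $P(0,0,1)>0$ and that $G(y)=P(1,y,\|y\|^2)$ is not a sum of squares. Write $x=(\bar x,x_n)$ and define

$$p_\epsilon(x)=P\left(1+x_n,\ \frac{\bar x}\epsilon,\ \frac{1-x_n}{\epsilon^2}\right),\qquad w_\epsilon(x)=p_\epsilon(x)p_\epsilon(-x).\tag{5}$$

- (i) For every LMI test there are orthonormal coordinates in which the following holds for all small $\epsilon>0$. No polynomial agreeing on $S$ with a positive multiple of $w_\epsilon$ is accepted at $c=1$.
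- (ii) There is $\sigma_0>0$ such that $w_\epsilon\notin\Sigma_m$ whenever $m\ge1$ and $m\epsilon\le\sigma_0$.

Proof. Use the analytic map $x(y)=(y\sin(2\|y\|)/\|y\|,\ \cos(2\|y\|))$, which is a chart of $S$ near $e_n$. The polynomial

$$\epsilon^{2e}p_\epsilon(-x)=P(\epsilon^2(1-x_n),-\epsilon\bar x,1+x_n)$$

is bounded on $S$, uniformly for $\epsilon\le1$. Put $W_\epsilon(y)=\epsilon^{2e}w_\epsilon(x(\epsilon y))$. Then

$$|W_\epsilon(y)|\le C(1+\|y\|)^{2e}\quad\forall y,\qquad W_\epsilon\to4^eP(0,0,1)\,G\quad(\epsilon\to0),\tag{6}$$

with uniform convergence on $\|y\|\le1$.

(i) Choose coordinates with $e_n\in O$. Filtering by order of vanishing at $y=0$, choose a basis $\phi_i(y)$ of the germs of $U$ whose lowest-order forms $\psi_i$ are linearly independent. The vector $\phi_\epsilon$ with entries $\epsilon^{-\deg\psi_i}\phi_i(\epsilon y)$ tends to $\psi=(\psi_i)$ uniformly on $\|y\|\le1$.

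If the claim fails, then $W_\epsilon=\phi_\epsilon'X_\epsilon\phi_\epsilon$ with $X_\epsilon\ge0$, along a sequence $\epsilon\to0$. The integral of $\phi_\epsilon\phi_\epsilon'$ over $\|y\|\le1$ has a positive definite limit, so (6) shows that $X_\epsilon$ is bounded. A limit point $X\ge0$ satisfies $4^eP(0,0,1)G=\psi'X\psi$. This makes $G$ a sum of squares, a contradiction.

(ii) Suppose that $\sigma=m\epsilon\le1$ and $\epsilon^{2e}w_\epsilon=\|g\|^2$ on $S$, where $g$ is a polynomial vector of degree at most $m$. For a unit vector $\omega$, the function $\varphi(\tau)=g(x(\tau\omega/m))$ has exponential type at most 2. By (6), $\|\varphi(\tau)\|\le C\sigma^{-e}(1+|\tau|)^e$ for real $\tau$.

Apply Bernstein's inequality to the scalar products of $\varphi(\tau)(\sin\tau/\tau)^e$ with unit vectors. Since $\sin\tau/\tau$ does not vanish on $[-1,1]$, we get $\|\varphi^{(e+1)}\|\le C\sigma^{-e}$ there. The Taylor remainder of $\varphi$ for $|\tau|\le\sigma$ is therefore at most $C\sigma$.

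Thus, on $\|y\|\le1$, the bounded function $g(x(\epsilon y))$ is within $C\sigma$ of its Taylor polynomial of degree $e$. If this could happen with $\sigma\to0$, then by (6) $G$ would be a limit of sums of squares of degree at most $2e$. That cone is closed, a contradiction. ■

**Remark 1.** Regularity can be arranged without changing $c^*$ or the values of $p$ on $S$. Suppose that $p(0)>0$ and $1<c^*<\infty$, and let $x^*$ be a nearest point. Add to $p$ a small positive multiple of the cubic $(\|x\|^2-1)(c^*-x'x^*)$. Then $x^*$ becomes the unique nearest point, and the radial derivative there is negative.

**Theorem 3.** Let $n\ge3$ and $d\ge4$. For every LMI test and every $\Lambda>1$ there is a regular quartic $p$, with $p(0)=1$ and a unique nonsingular nearest point, such that

$$\hat c\le1,\qquad\Lambda<c^*<\infty.$$

In particular, $\gamma_m(n,d)=\infty$ for every $m\geq d$.

Proof. Consider the form

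$$P_0(s,y,t)=(st-y_1^2+y_2^2)^2+s^2y_1^2+t^2y_2^2-sty_2^2.$$

It is nonnegative everywhere. This is clear when $st\le0$. If $st>0$ and $|y_2|\le2|y_1|$, then $s^2y_1^2+t^2y_2^2\ge2st|y_1y_2|\ge sty_2^2$. In the remaining case, the first square is at least $(st+\frac34y_2^2)^2\ge3sty_2^2$.

On the other hand,

$$P_0(1,y,y_1^2)=y_1^2+y_2^4+y_1^4y_2^2-y_1^2y_2^2\tag{7}$$

is not a sum of squares, by the classical argument of Motzkin and Choi–Lam [13]. Its Newton polygon allows only the monomials $y_1$, $y_2^2$, $y_1^2y_2$ and $y_1y_2$ in the squares. This would make the coefficient of $y_1^2y_2^2$ nonnegative.

For $\eta>0$ let $q(y)=y_1^2+\eta\|y\|^2$, and choose $A$ with $q(Ay)=\|y\|^2$. Put

$$P(s,y,t)=P_0(s,Ay,t)+\eta(s^4+t^4).$$

Then $G(A^{-1}y)=P_0(1,y,q(y))+\eta(1+q(y)^4)$ has degree at most eight and tends to (7) as $\eta\to0$. Fix $\eta$ so small that $G$ is not a sum of squares. Then fix coordinates and $\epsilon$ as in Lemma 5(i).

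The polynomial $p_\epsilon$ is positive on all of $R^n$, because $1+x_n$ and $1-x_n$ do not vanish together. Its quartic part vanishes at the point with $x_n=0$ and $A\bar x=(1,1,0,\dots,0)'$. Hence, for every $\tau>0$,

$$p=p_\epsilon+\tau\|x\|^2(1-\|x\|^2)$$

takes negative values, and its $c^*$ tends to infinity as $\tau\to0$. Choose $\tau$ with $c^*>\Lambda$, apply Remark 1, and normalize so that $p(0)=1$. On $S$ the resulting $w$ is a positive multiple of $w_\epsilon$, so $\hat c\le1$. ■

**Remark 2.** The assumption that the test is affine in $w$ cannot be dropped. Blekherman [14, Corollary 2.9] shows that the square of a positive definite ternary form has a positive definite Gram matrix. For $n=3$, a strict LMI in the coefficients of $\hat w^2$ is therefore exact.

The next result shows that the exponent in Theorem 2 is optimal.

**Theorem 4.** For each $n\ge4$ there is $\kappa>0$ such that

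$$\gamma_m(n,3)\ge1+\kappa/m^2\qquad\forall m\ge3.$$

Moreover, every LMI test for $(n,3)$ has conservatism greater than one.

Proof. This time let

$$P_0(s,y,t)=s(y_1^2+y_2^2)+t(y_2^2+y_3^2)+5y_1y_2y_3.$$

If $s,t\ge0$ and $st\ge y_1^2+y_3^2$, the first two terms add up to at least

$$2\sqrt{(y_1^2+y_3^2)(y_1^2+y_2^2)(y_2^2+y_3^2)}\ge2\sqrt8\,|y_1y_2y_3|,$$

so $P_0\ge0$ there.

The quartic $P_0(1,y,y_1^2+y_3^2)$ is not a sum of squares. Suppose it equals $\|g_0+\sum g_iy_i+\sum_{i\le j}g_{ij}y_iy_j\|^2$, with vector coefficients. The absent monomials $1,y_3^2,y_1^4,y_2^4$ force $g_0=g_3=g_{11}=g_{22}=0$. Then $g_1,g_2,g_{13},g_{23}$ are unit vectors. The coefficient of $y_1y_2y_3$ would be $2(g_1'g_{23}+g_2'g_{13})\le4$, which is less than 5.

Let $q(y)=y_1^2+y_3^2+\eta\|y\|^2$, choose $A$ with $q(Ay)=\|y\|^2$, and put $P=P_0(s,Ay,t)+\eta(s+t)^3$. As in Theorem 3, Lemma 5 applies for a small fixed $\eta>0$.

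The form $P$ is positive on the compact set where $s+t=1$ and $\|y\|^2\le st$. Hence, for some $\kappa_0\in(0,1)$, it is positive whenever

$$s+t>0,\qquad\|y\|^2-st\le\kappa_0(s+t)^2.$$

Let $\epsilon<1$ and $\|x\|^2\le1+\kappa_0\epsilon^2$. The arguments of $P$ in (5) then satisfy $s+t\ge1$ and $\|y\|^2-st=(\|x\|^2-1)/\epsilon^2\le\kappa_0$. Thus $p_\epsilon$ has $c^*>1+\kappa_0\epsilon^2$. Also $c^*<\infty$, since $p_\epsilon$ vanishes at the point of the $x_n$-axis where $s+t=0$.

Make $p_\epsilon$ regular by Remark 1. For the test of order $m$, take $\epsilon=\min(\sigma_0,1)/m$. Lemmas 1 and 5(ii) give $\hat c\le1$, which proves the first claim. Lemma 5(i) gives the second. ■

## 5 Application examples

We return to the two applications considered in [1].

**Example 1.** Let $p=\sum p_\alpha x^\alpha$ be a quartic from Theorem 3, with $n=3$. Take one state $z_\alpha$ for each of the 35 multi-indices with $|\alpha|\le4$, and set

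$$\dot z_0=-\sum_\alpha p_\alpha z_\alpha,\qquad\tau\dot z_\alpha=-z_\alpha+x_iz_{\alpha-e_i}\quad(\alpha\ne0),$$

where $\tau>0$ and $i$ is the first index with $\alpha_i>0$. The state matrix $A(x)$ is affine in three uncertain parameters. A Schur complement gives $\det[-A(x)]=\tau^{-34}p(x)$.

As $\tau\to0$, the matrix $\tau A(x)$ tends, uniformly on $\|x\|^2\le c^*$, to a triangular matrix with eigenvalues $0,-1,\dots,-1$. For small $\tau$, therefore, 34 eigenvalues are stable on this ball. The remaining one is real and has the sign of $-p(x)$.

The $l_2$ stability margin is thus $\sqrt{c^*}>\sqrt\Lambda$. The given test, applied to the determinant constraint, certifies a margin of at most one.

**Example 2.** Consider a quadratic vector field and a quadratic Lyapunov function, normalized to $V=\|x\|^2$. Suppose that $p=-\dot V=Q+f$, with $Q$ a positive definite quadratic form and $f$ a nonzero cubic form. Restricting $p$ to the line through a nearest point shows that it is regular. Here

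$$\hat w(x;c)=\|x\|^2Q^2/c-f^2,$$

so $\hat c$ is found from a single LMI problem in the variable $1/c$.

By Proposition 1, for third-order systems this problem gives the largest open sublevel set of $V$ on which $\dot V<0$ away from the origin. By Theorem 1, in any dimension it recovers the radius of that set within a factor $8\sqrt n$, however ill-conditioned $Q$ is.

Some power of $n$ must be lost. A cubic form $f$ given by a standard Gaussian tensor typically has maximum $O(\sqrt n)$ on $S$, while sums of squares of fixed degree certify no bound below $n^{3/4-o(1)}$ [15]. If $\lambda>0$ and $\lambda^2-f^2\in\Sigma_3$, adding $(\lambda-f)^2$ shows that $\lambda-f\in\Sigma_3$. Taking $Q=\|x\|^2$ therefore gives $\gamma_3(n,3)\ge n^{1/2-o(1)}$.

## 6 Conclusion

For regular surfaces, an LMI test in the coefficients of $p(x)p(-x)$ can have finite conservatism exactly when $n=2$ or $d\le3$. In all these cases the test of [1] already has it. For cubics in a fixed dimension $n\ge4$, raising the order to $m$ leaves a worst-case relative error of order $m^{-2}$, up to a factor $\log^2m$. We have not determined whether this logarithm is needed, nor where the growth of $\gamma_3(n,3)$ lies between $n^{1/2-o(1)}$ and $n$.
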